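\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\de}{\mathrm{det}}
\newcommand{\ra}{\mathrm{ran}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The Oracle Complexity of Splitting with Selection Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the oracle complexity of minimizing a sum of Lipschitz convex terms, accessed by proximal maps, and smooth convex terms, accessed by gradients, when each term reads only some blocks of the decision variable.
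The result holds for every selection structure, every convex budget on the calls to the individual terms, and every limit on parallel rounds.
It is tight up to universal constants and an additive number of calls per term which is at most the square of a double logarithm.
One formula covers deterministic algorithms and a second covers randomized ones.
The lower bounds allow arbitrary metrics, unlimited memory, and an adaptive choice of the next term to call.
They are attained by multirate splitting methods with a diagonal scaling given by a convex program.
As applications we obtain the complexity of regular sparse sums, of sums coupled along a graph, and of scenario decomposition in multi-stage stochastic programming.
\end{abstract}

\section{Introduction}

This paper determines how many oracle calls, and how many parallel rounds, are needed to solve
\begin{equation}\label{eq:problem}
\min_{y\in\HH^p}\; F(y)=\sum_{i\in\cI} f_i(R_iy)+\sum_{j\in\cJ} g_j(R_jy).
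\end{equation}
Here $\HH$ is an infinite-dimensional real Hilbert space, and $\cI$ and $\cJ$ are disjoint index sets of sizes $n$ and $m$.
The selection operator $R_iy=(y_k)_{k\in\cK_i}$ returns the blocks read by term $i$.
The terms of each kind which read block $k$ form the sets $\cI_k$ and $\cJ_k$, and every block is read by some term.

Barkley and Bassett \cite{cabra} introduced the CABRA algorithms for \eqref{eq:problem}.
These copy a block only to the terms that read it, and they scale the copies separately, so that proximal maps are taken in diagonal metrics.
Both features speed up convergence in experiments, and \cite{cabra} ends by calling for preconditioners that optimally balance rate against parallelism.
To recognize an optimal design, one must know what the best of all algorithms can do on a given selection structure.
We answer this question.

We first fix the problem class.
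Write $|y|=(\norm{y_k})_k$ for the vector of block norms.
A \emph{profile set} is a compact, downward closed subset of a nonnegative orthant which contains a positive vector, and whose entrywise squares form a convex set.
Boxes, Euclidean balls and their intersections are examples.
Given profile sets $\cR$ and $\cS_i$ and constants $L_{jk}>0$ for $k\in\cK_j$, an \emph{instance} is a problem \eqref{eq:problem} in which
\begin{itemize}
\item each $f_i$ is convex and continuous, and all its subgradients $w$ satisfy $|w|\in\cS_i$;
\item each $g_j$ is convex and smooth with block constants $L_{jk}$;
\item $F$ has a minimizer $y^*$ with $|y^*|\in\cR$.
\end{itemize}

An algorithm works in rounds.
In each round it chooses some terms, using all earlier answers, and calls each of them once.
A call to $f_i$ returns $x=\argmin\{f_i+\frac12\norm{\cdot-z}_D^2\}$ and $f_i(x)$, for any point $z$ and any equivalent Hilbert metric $D$.
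A call to $g_j$ returns the value and gradient at any point.
The \emph{error} of the output $\hat y$ is $F(\hat y)-F^*$, where $F^*=\min F$.

A \emph{budget} is an integer $T$ together with a compact convex set $\cN\subseteq[1,T]^{\cI\cup\cJ}$.
An algorithm \emph{obeys} the budget if, on every instance, it uses at most $T$ rounds and its vector $\hat N$ of call counts is dominated by a point of $\cN$.
That point may depend on the instance, so limits on individual terms and limits on total cost are both covered.
For randomized algorithms, errors and call counts are taken in expectation.

For radii $r\in\cR$ and slopes $s\in\prod_i\cS_i$, put
\[
\bar L_k=\sum_{j\in\cJ_k}L_{jk},\qquad
\chi_k(s)=\Big(2\max_{i\in\cI_k}s_{ik}-\sum_{i\in\cI_k}s_{ik}\Big)_+,\qquad
P(s)=\sum_k\frac{\chi_k(s)^2}{\bar L_k},
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$.
Let $\cS$ be the set of slopes with $P(s)<\infty$.
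The penalty $P$ reflects that a steep term is costly only when other terms can push against it.
Define
\begin{align*}
\phi^{\de}(N;r,s)&=\sum_k\Big[r_k\sum_{i\in\cI_k}\frac{s_{ik}}{N_i}+r_k^2\sum_{j\in\cJ_k}\frac{L_{jk}}{N_j^2}\Big]-P(s),\\
\phi^{\ra}(N;r,s)&=\sum_k\Big[r_k\Big(\sum_{i\in\cI_k}\frac{s_{ik}^2}{N_i^2}\Big)^{1/2}+r_k^2\max_{j\in\cJ_k}\frac{L_{jk}}{N_j^2}
+r_k\sum_{i\in\cI_k}\frac{s_{ik}}{T}+r_k^2\frac{\bar L_k}{T^2}\Big]-P(s),
\end{align*}
and, for either function,
\begin{equation}\label{eq:Phi}
\Phi=\min_{N\in\cN}\ \max_{r\in\cR,\ s\in\cS}\phi(N;r,s).
\end{equation}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property.
Fix any selection operators, problem class and budget.
Let $\Phi=\Phi^{\de}$ for deterministic algorithms and $\Phi=\Phi^{\ra}$ for randomized algorithms, and suppose $\Phi>0$.
Put $\tau=\log_2\log_2(4T)$.
\begin{enumerate}
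\item Every algorithm that obeys the budget has error at least $c\Phi$ on some instance.
\item If $N$ attains the minimum in \eqref{eq:Phi}, Algorithm \ref{alg:full} has error at most $C\Phi$ on every instance.
It uses at most $CT$ rounds and at most $C(N_i+\tau^2)$ calls to each term $i$.
Its metrics are multiples of the identity on each block.
\end{enumerate}
In part 2, $\tau^2$ can be replaced by $\tau$ in the deterministic case, or if no block is read by terms of both kinds.
It can be omitted if both conditions hold.
\end{theorem}

Multiplying $\cN$ and $T$ by $a\ge1$ divides $\Phi$ by at most $a^2$, as one sees by replacing $s$ with $s/a$.
The two bounds therefore match whenever every $N_i\ge\tau^2$.

In this range the theorem settles the design question up to constants.
One scalar per term and block is as good as any preconditioner.
A deterministic method gains only a constant factor from serial evaluation or from adaptive scheduling.
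A randomized method replaces the sums over $\cI_k$ and $\cJ_k$ by an $\ell_2$ norm and a maximum, and the terms containing $T$ show how many rounds it needs to realize this gain.

\subsection*{Notation}
A nonnegative vector $M$ acts blockwise, with $\norm{y}_M^2=\sum_kM_k\norm{y_k}^2$ and $\norm{y}_{M^{-1}}^2=\sum_k\norm{y_k}^2/M_k$.
We set $L_{ik}=0$ for $k\notin\cK_i$, and an empty maximum is zero.
A convex differentiable function $h$ is $L$-\emph{smooth} if the upper bound in
\begin{equation}\label{eq:smooth}
\tfrac12\norm{\nabla h(x')-\nabla h(x)}_{L^{-1}}^2\le h(x')-h(x)-\ip{\nabla h(x)}{x'-x}\le\tfrac12\norm{x'-x}_L^2
\end{equation}
holds for all $x,x'$.
The lower bound is a standard consequence.
We write $a\gtrsim b$ if $a$ is at least a universal positive multiple of $b$.

\section{Background}

The theory of frugal splitting, in which each term is called once per iteration, begins with Ryu \cite{ryu} and Malitsky and Tam \cite{mt}.
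The authors of \cite{akerman} characterize the averaged methods with minimal lifting, \cite{design} selects their matrices by semidefinite programming, and \cite{dao,xue} add linear compositions.
The lower bounds in this literature concern memory, and rates are optimized within a given family of methods.

The closest result on oracle complexity is that of Woodworth and Srebro \cite{ws}.
They determine, up to logarithms, the total number of calls needed when all terms read the whole variable and share one Lipschitz or smoothness constant.
Lower bounds on rounds appear in \cite{as,graph}.
Recent work treats finite-sum monotone inclusions \cite{zhou} and, using orthogonal sums of chains, multiblock saddle-point problems \cite{nguyen}.
Upper bounds which exploit sparsity include \cite{rt,purecd}, and \cite{dong} treats the different regime of low-dimensional terms.
To our knowledge, Theorem \ref{thm:main} is new even for $p=1$ once the constants and budgets are unequal.

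Calling terms at different rates is the idea of gradient sliding \cite{lan,lanouyang}.
It has been extended to many terms by nested loops, with constants exponential in their number \cite{kovalev}, and to distributed problems with several time scales \cite{zhang}.
Our deterministic method combines this idea with Nesterov's acceleration and smoothing \cite{nesterov}.
Our randomized method uses control variates \cite{svrg}, the negative momentum of Katyusha \cite{katyusha}, and a doubly logarithmic start as in \cite{vrada}.
It gives each term its own anchor and its own epochs.
Sampling adapted to unequal smoothness constants appears in \cite{jin}.

Our randomized lower bound uses the randomly rotated chains of \cite{ws,graph}.
The deterministic lower bound uses a resisting oracle \cite{ny}, but it needs a new construction.
Applying \cite{ws} separately to each scale of the budgets would divide the radius among the scales and lose an unbounded factor.
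We place all scales on a single chain and analyze it with a refinement lemma for axis-parallel paths (Lemma \ref{lem:refine}).

\section{Deterministic Multirate Splitting}

We begin with smooth terms only.
In this section and the next, $h=\sum_ih_i$, where $h_i\colon\HH^p\to\R$ is convex, depends only on the blocks in $\cK_i$, and is $L_i$-smooth.
The numbers $N_i\le T$ are powers of two.
Put
\begin{equation}\label{eq:rho}
\rho_k^{\de}=\sum_i\frac{L_{ik}}{N_i^2},\qquad
\rho_k^{\ra}=\max_i\frac{L_{ik}}{N_i^2}+\sum_i\frac{L_{ik}}{T^2}.
\end{equation}

Algorithm \ref{alg:det} builds a piecewise constant path $z\colon[0,1]\to\HH^p$ with integral $Y(t)=\int_0^tz$.
Term $i$ cuts $[0,1]$ at the breakpoints $t_{i\nu}=(\nu/N_i)^2$, $0\le\nu\le N_i$.
Its $\nu$th interval has length $\lambda_{i\nu}=(2\nu-1)/N_i^2$, and $c_{i\nu}$ denotes the mean of $z$ over that interval.
The update of block $k$ involves only the terms which read it.

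\begin{algorithm}[ht]
\caption{Deterministic multirate splitting}\label{alg:det}
\begin{algorithmic}[1]
\Require $M_i=4L_i/N_i^2$; $c_{i0}=0$.
\For{each breakpoint $t<1$, in increasing order}
\State For all $i$ with $t=t_{i,\nu-1}$, evaluate $w_{i\nu}=\nabla h_i(x_{i\nu})$ at $x_{i\nu}=(Y(t)+\lambda_{i\nu}c_{i,\nu-1})/t_{i\nu}$.
\State Until the next breakpoint, with $\nu$ the current interval of each term, set
\[
z=\argmin_{z'}\sum_i\Big[\ip{w_{i\nu}}{z'}+\frac{1}{2\lambda_{i\nu}}\norm{z'-c_{i,\nu-1}}_{M_i}^2\Big].
\]
\EndFor
\State \Return $Y(1)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:det}
Algorithm \ref{alg:det} calls $h_i$ exactly $N_i$ times and uses $\max_iN_i$ rounds.
For all $v$,
\[
h(Y(1))-h(v)\le2\sum_k\rho_k^{\de}\norm{v_k}^2 .
\]
\end{theorem}

\begin{proof}
The breakpoints are nested, which gives the number of rounds.
Fix a term, drop its index, and let $y_\nu=Y(t_\nu)/t_\nu$, with $y_0=0$.
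Then $t_\nu y_\nu=t_{\nu-1}y_{\nu-1}+\lambda_\nu c_\nu$ and $y_\nu-x_\nu=\lambda_\nu(c_\nu-c_{\nu-1})/t_\nu$.
Since $\lambda_\nu^2/t_\nu\le4/N_i^2$, smoothness and convexity at $x_\nu$ give
\[
t_\nu h_i(y_\nu)\le t_{\nu-1}h_i(y_{\nu-1})+\lambda_\nu h_i(v)+\lambda_\nu\ip{w_\nu}{c_\nu-v}+\tfrac12\norm{c_\nu-c_{\nu-1}}_{M_i}^2 .
\]
Summing over $\nu$ and $i$,
\begin{equation}\label{eq:detsum}
h(Y(1))-h(v)\le\sum_{i,\nu}\Big[\lambda_{i\nu}\ip{w_{i\nu}}{c_{i\nu}-v}+\tfrac12\norm{c_{i\nu}-c_{i,\nu-1}}_{M_i}^2\Big].
\end{equation}
At every time, the optimality of $z$ gives
\[
\sum_i\Big[\ip{w_{i\nu}}{z-v}+\frac{\norm{z-c_{i,\nu-1}}_{M_i}^2+\norm{z-v}_{M_i}^2-\norm{c_{i,\nu-1}-v}_{M_i}^2}{2\lambda_{i\nu}}\Big]=0 .
\]
Integrate over $[0,1]$ and apply Jensen's inequality to each term on each of its own intervals.
This bounds the right side of \eqref{eq:detsum} by
\[
\tfrac12\sum_{i,\nu}\big(\norm{c_{i,\nu-1}-v}_{M_i}^2-\norm{c_{i\nu}-v}_{M_i}^2\big)\le\tfrac12\sum_i\norm{v}_{M_i}^2 .\qedhere
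\]
\end{proof}

\section{Randomized Multirate Splitting}

In Algorithm \ref{alg:ran}, term $i$ is sampled with probability $1/q_i$, where $q_i=T/N_i$.
It keeps an anchor $\tilde x_i$ with a weight $\gamma_i$, which is spent gradually to pay for the variance of sampling.
The anchor is renewed at \emph{reset times}.
The first reset time is $1$, and the one after $a$ is $a+\min\{q_i,\lfloor(a^2q_i)^{1/3}\rfloor\}$.

\begin{algorithm}[ht]
\caption{Randomized multirate splitting}\label{alg:ran}
\begin{algorithmic}[1]
\Require $M=32T^2\rho^{\ra}$; $A_t=t(t+1)/2$; $z_0=0$.
\State $y_1=z_1=-M^{-1}\nabla h(0)$
\For{$t=2,\dots,T$}
\State For all $i$ with reset time $t-1$, set $\tilde x_i=y_{t-1}$ and $\gamma_i=A_{t-1}/2$, and evaluate $\nabla h_i(\tilde x_i)$.
\State For all $i$, decrease $\gamma_i$ by $\kappa_{it}=t^2/(16q_i)$ and set $x_{it}=\dfrac{A_{t-1}y_{t-1}+tz_{t-1}-\gamma_i\tilde x_i}{A_t-\gamma_i}$.
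\State Put each $i$ in a set $S_t$ independently with probability $1/q_i$.
\State $z_t=z_{t-1}-tM^{-1}\big[\sum_i\nabla h_i(\tilde x_i)+\sum_{i\in S_t}q_i(\nabla h_i(x_{it})-\nabla h_i(\tilde x_i))\big]$
\State $y_t=(A_{t-1}y_{t-1}+tz_t)/A_t$
\EndFor
\State \Return $y_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ran}
Algorithm \ref{alg:ran} uses at most $2T$ rounds, and at most $2N_i+2\tau+3$ expected calls to $h_i$.
For all $v$,
\[
\E\,h(y_T)-h(v)\le32\sum_k\rho_k^{\ra}\norm{v_k}^2 .
\]
\end{theorem}

\begin{proof}
Let $a$ and $a+b$ be consecutive reset times of term $i$.
If $a\ge q_i$, then $b=q_i\le a$, and at most $N_i$ such times lie below $T$.
If $a<q_i$, then $a\le b\le(a^2q_i)^{1/3}\le a+b$.
The ratio $q_i/a$ then falls to at most half its value, and to at most its $2/3$ power, so there are at most $2\tau+2$ such times.
This gives the counts.
In both cases $\sum_{t=a+1}^{a+b}t^2\le b(a+b)^2\le4a^2q_i$.
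At most $a^2/4$ is therefore spent between two resets, and $0\le\gamma_i\le A_t/2$ throughout.

After iteration $t$, put $\alpha_{it}=A_t-\gamma_i$ and $u_{it}=(A_ty_t-\gamma_i\tilde x_i)/\alpha_{it}$.
By convexity,
\[
\Psi_{it}:=\alpha_{it}h_i(u_{it})+\gamma_ih_i(\tilde x_i)\ge A_th_i(y_t).
\]
A reset makes this an equality, so it does not increase $\Psi_{it}$.
Using the values after any reset,
\[
\alpha_{it}u_{it}=\alpha_{i,t-1}u_{i,t-1}+\kappa_{it}\tilde x_i+tz_t,\qquad u_{it}-x_{it}=t(z_t-z_{t-1})/\alpha_{it}.
\]
Let $\Delta_{it}=\nabla h_i(x_{it})-\nabla h_i(\tilde x_i)$.
Apply \eqref{eq:smooth} at $x=x_{it}$, using the upper bound for $u_{it}$, the lower bound for $\tilde x_i$, and convexity for $u_{i,t-1}$ and $v$.
Since $t^2/(2\alpha_{it})\le2$,
\begin{equation}\label{eq:pot}
\Psi_{it}-\Psi_{i,t-1}\le th_i(v)+t\ip{\nabla h_i(x_{it})}{z_t-v}+2\norm{z_t-z_{t-1}}_{L_i}^2-\tfrac12\kappa_{it}\norm{\Delta_{it}}_{L_i^{-1}}^2 .
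\end{equation}
This also holds for $t=1$, with $x_{i1}=0$ and $\Psi_{i0}=\gamma_i=\kappa_{i1}=0$.

The gradient estimate in iteration $t$ is $\sum_i\nabla h_i(x_{it})+\xi_t$, where $\xi_t$ has conditional mean zero and $\xi_1=0$.
The three-point identity and Young's inequality give
\begin{align*}
t\sum_i\ip{\nabla h_i(x_{it})}{z_t-v}\le{}&\tfrac12\norm{z_{t-1}-v}_M^2-\tfrac12\norm{z_t-v}_M^2-\tfrac14\norm{z_t-z_{t-1}}_M^2\\
&+t^2\norm{\xi_t}_{M^{-1}}^2-t\ip{\xi_t}{z_{t-1}-v}.
\end{align*}
Since $M\ge32q_i^2L_i$, the conditional mean of $t^2\norm{\xi_t}_{M^{-1}}^2$ is at most
\[
t^2\sum_iq_i\norm{\Delta_{it}}_{M^{-1}}^2\le\tfrac12\sum_i\kappa_{it}\norm{\Delta_{it}}_{L_i^{-1}}^2 .
\]
Also $M\ge8\sum_iL_i$.
Summing \eqref{eq:pot} over $i$ and $t$ therefore gives $A_T(\E\,h(y_T)-h(v))\le\frac12\norm v_M^2$.
\end{proof}

\section{Parameter Selection}

\subsection{Diagonal scaling}

We now return to \eqref{eq:problem}.
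Fix one of the two models and a minimizer $N$ in \eqref{eq:Phi}.
We attach a scale $D_{ik}>0$ to every $i\in\cI$ and $k\in\cK_i$, and write $\rho_k(D)$ for \eqref{eq:rho} with $L_{ik}=D_{ik}$ for $i\in\cI$.
The scaling is chosen to minimize, within a factor of two, the convex function
\[
\Gamma(D)=\max_{r\in\cR}\sum_kr_k^2\rho_k(D)+\max_{s\in\cS}\Big[\sum_{i,k}\frac{s_{ik}^2}{4D_{ik}}-P(s)\Big].
\]

\begin{lemma}\label{lem:scale}
The function $\phi$ has a saddle point, and $\inf_D\Gamma(D)\le\Phi$.
\end{lemma}

\begin{proof}
Use the squares $r_k^2$ and $s_{ik}^2$ as coordinates.
We have
\[
\chi_k(s)^2=\max_{i\in\cI_k}\ \sup_{0<t\le1}\Big[(1-t)s_{ik}^2-(t^{-1}-1)\Big(\sum_{i'\ne i}s_{i'k}\Big)^2\Big],
\]
and the squared sum is concave in these coordinates.
So $\chi_k^2$ is convex, $\cS$ is compact and convex, and $P$ is convex and continuous on $\cS$.
The other summands of $\phi$ are linear functions or geometric means of linear functions.
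Thus $\phi$ is concave in the squares, and it is convex in $N$.
The minimax theorem \cite{sion} gives a saddle point.
It also lets us exchange $\inf_D$ with the maxima in $\Gamma$.

For fixed positive $r$ and $s$, take
\[
\frac1{D_{ik}}=\frac{2r_k}{s_{ik}N_i}\quad\text{(deterministic)},\qquad
\frac1{D_{ik}}=\frac{2r_k}{\sigma_kN_i^2}+\frac{2r_k}{s_{ik}T}\quad\text{(randomized)},
\]
where $\sigma_k=(\sum_is_{ik}^2/N_i^2)^{1/2}$.
Substitution shows that the objective is then at most $\phi(N;r,s)$.
If some entries vanish, choose $D$ for $r+\eps$ and $s+\eps$ and let $\eps\to0$.
\end{proof}

Fix $D$ with $\Gamma(D)\le2\Phi$.
Both maxima in $\Gamma(D)$ are nonnegative, so each is at most $2\Phi$.

\subsection{Proximal terms}

Let $G=\sum_jg_j\circ R_j$, $\Sigma w=\sum_{i\in\cI}R_i^*w_i$, and $\norm{\cdot}_*=\norm{\cdot}_{\bar L^{-1}}$.
The set $W_i=\{w:|w|\in\cS_i\}$ is closed, bounded, convex and symmetric, and its support function is a norm $\norm{\cdot}_{(i)}$.
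Put $W=\prod_iW_i$.
Given a multiplier estimate $w^0\in W$ and a scaling $D'$, we replace $f_i\circ R_i$ by
\begin{equation}\label{eq:env}
h_i(y)=\min_x\big\{f_i(x)+\ip{w_i^0}{R_iy-x}+\tfrac12\norm{R_iy-x}_{D'_i}^2\big\}.
\end{equation}
This function is convex, $D_i'$-smooth and at most $f_i(R_iy)$, and its gradient costs one proximal call.
As in the method of multipliers, Algorithm \ref{alg:full} improves $w^0$ over a few stages.
Its minimizations over $w$ and $y$ need no oracle calls.

\begin{algorithm}[ht]
\caption{Multirate splitting for problem \eqref{eq:problem}}\label{alg:full}
\begin{algorithmic}[1]
\Require $D$ with $\Gamma(D)\le2\Phi$; $\hat y=0$.
\For{$l=\lceil\tau\rceil,\dots,1,0$}
\State Choose $w^0\in\argmin_{w\in W}\norm{\Sigma w+\nabla G(\hat y)}_*$. Set $\theta_l=2^{-2^l}/64$ and $D'=8D/\theta_l$.
\State Round each $N_i/2^l$, and $T/2^l$, up to a power of two which is at least $1$.
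\State With these budgets, run Algorithm \ref{alg:det} or \ref{alg:ran} on the terms \eqref{eq:env} and $g_j\circ R_j$ to get $\bar y$.
\State Evaluate $\nabla G(\bar y)$ and the minimizers $x_i$ in \eqref{eq:env} at $\bar y$.
\State Choose $\hat y\in\argmin_y\big\{\sum_i\norm{R_iy-x_i}_{(i)}+\ip{\nabla G(\bar y)}{y-\bar y}+\frac12\norm{y-\bar y}_{\bar L}^2\big\}$.
\EndFor
\State \Return $\hat y$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
Choose $w_i^*\in\partial f_i(R_iy^*)$ with $\Sigma w^*=-\nabla G(y^*)$.
Let $\zeta_l=\norm{\Sigma(w^0-w^*)}_*^2$ in stage $l$, and let $\eps_l$ be the error of that stage's output.
Lemma \ref{lem:stage} in the appendix shows, with $C_0=1028$, that
\[
\E\,\eps_l\le C_04^l\Phi/\theta_l+\theta_l\,\E\,\zeta_l,\qquad \zeta_{l-1}\le8\eps_l,\qquad \zeta_{\lceil\tau\rceil}\le4\norm{y^*}_{\bar L}^2 .
\]
Taking $s=0$ in \eqref{eq:Phi} gives $\norm{y^*}_{\bar L}^2\le T^2\Phi$.
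So the bound $\E\,\zeta_l\le4096\,C_04^l2^{2^{l+1}}\Phi$ holds in the first stage.
It implies $\E\,\eps_l\le128\,C_04^l2^{2^l}\Phi$, and hence the same bound on $\zeta$ in stage $l-1$.
Thus $\E\,\eps_0\le256\,C_0\Phi$.

The counts follow by summing Theorem \ref{thm:det} or \ref{thm:ran} over the stages.
If no block is read by both kinds of terms, then $\Sigma w^*=0$.
The single stage $l=0$ with $w^0=0$ then has $\zeta_0=0$ and suffices.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix a saddle point $(N;r,s)$ of $\phi$ and an algorithm that obeys the budget.
Write $\Phi=V+U-P(s)$, where $V$ collects the summands containing $N$ and $U$ those containing $T$.
In the deterministic model $U=0$.
Both $\Phi$ and $P(s)$ are at most $V+U$.

We split $V$ into \emph{shares}, one for each term and each block it reads:
\[
v_{ik}=r_{ik}s_{ik}/N_i\quad(i\in\cI_k),\qquad v_{jk}=r_{jk}^2L_{jk}/N_j^2\quad(j\in\cJ_k).
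\]
In the deterministic model every $r_{ik}$ and $r_{jk}$ equals $r_k$.
In the randomized model $r_{ik}=r_ks_{ik}/(N_i\sigma_k)$, and the numbers $r_{jk}^2$ distribute $r_k^2$ among the indices that maximize $L_{jk}/N_j^2$.

Every subgradient of $\phi(\cdot\,;r,s)$ at $N$ has entries $-\sum_kv_{ik}/N_i$ for $i\in\cI$ and $-2\sum_kv_{jk}/N_j$ for $j\in\cJ$, for some such distribution.
Choose one which certifies that $N$ is optimal in $\cN$.
Then, on every instance,
\begin{equation}\label{eq:price}
\E\sum_{i,k}v_{ik}\hat N_i/N_i\le2V .
\end{equation}
Call a set $\cE$ of pairs $(i,k)$ \emph{heavy} if its terms are all of one kind, its shares are positive, and their sum $V(\cE)$ is at least $V/16$.
With $\bar N=64N$, inequality \eqref{eq:price} gives, for every heavy set,
\begin{equation}\label{eq:load}
\E\sum_{(i,k)\in\cE}v_{ik}\hat N_i/\bar N_i\le\tfrac12V(\cE).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
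Lemmas \ref{lem:chains} and \ref{lem:adaptive} in the appendix construct an instance with error $\gtrsim V+U$ in each of three cases:
\begin{enumerate}
\item[(a)] $U\ge V$;
\item[(b)] $V\ge U$, and some heavy set satisfies $\sum_{i:(i,k)\in\cE}r_{ik}^2\le r_k^2$ for all $k$;
\item[(c)] the model is deterministic, and in some heavy set no share exceeds a quarter of that set's total share on the same block.
\end{enumerate}
If (a) fails, take all pairs with positive share of the kind that has the larger total.
They carry at least $V/2$, and in the randomized model they satisfy (b).

In the deterministic model, call a block \emph{concentrated} if one of these pairs has more than a quarter of their total share on it.
If the concentrated blocks carry at least $V/4$, keep the largest pair on each, which gives (b).
Otherwise the pairs on the remaining blocks give (c).
\end{proof}

\section{Examples}

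Table \ref{tab} lists the total calls and the rounds that are necessary and sufficient for error $\eps$.
The entries hold up to universal constants for all sufficiently small $\eps$.
In each model the bounds on calls and on rounds are attained together.
To derive them, take $\cN=\{N:\sum_iN_i\le B\}\cap[1,T]^{\cI\cup\cJ}$ with $n+m\le B\le(n+m)T$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
&Deterministic calls&Randomized calls&Rounds\\
\midrule
Regular, Lipschitz&$n^{3/2}\sqrt\Delta/\eps$&$n^{3/2}/\eps$&$\sqrt{n\Delta}/\eps$\\
Regular, smooth&$m\sqrt{\Delta/\eps}$&$m/\sqrt\eps$&$\sqrt{\Delta/\eps}$\\
Scenario tree&$Hn/\eps$&$n/(\sqrt b\,\eps)$&$H/\eps$\\
\bottomrule
\end{tabular}
\caption{Consequences of Theorem \ref{thm:main}.}\label{tab}
\end{table}

\subsection{Sparse sums}

Suppose $\norm{y^*}\le1$, every block is read by $\Delta\ge2$ terms, and all terms read equally many blocks.
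Take $m=0$ and $1$-Lipschitz terms.
Equal budgets and Cauchy--Schwarz bound $\Phi$ from above, and constant profiles $r$ and $s$ give the same bound from below.
The result is
\[
\Phi^{\de}=\frac{n^{3/2}\sqrt\Delta}{B},\qquad \Phi^{\ra}=\frac{n^{3/2}}{B}+\frac{\sqrt{n\Delta}}{T}.
\]
For $n=0$ and $1$-smooth terms, the same argument gives $\Phi^{\de}=\Delta m^2/B^2$ and $\Phi^{\ra}=m^2/B^2+\Delta/T^2$.
When every term reads every block, we recover the rates of \cite{ws}, which are stated there for the average instead of the sum.
Regular sparsity saves calls for deterministic methods, while for randomized methods it saves only rounds.

Next let the $1$-Lipschitz terms be the vertices of an arbitrary graph, with one block per edge, and again $\norm{y^*}\le1$.
Then $P(s)<\infty$ forces the two slopes on each edge to agree, so their squares form a fractional matching.
Take all $N_i=T$.
Since the fractional matching number is at most $3/2$ times the matching number $\nu$, both models need $\Theta(\sqrt\nu/\eps)$ rounds.

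\subsection{Multi-stage stochastic programming}

Take a scenario tree with branching factor $b\ge2$, depth $H$, and $n=b^H$ equally likely scenarios.
Each internal node carries a block with $\norm{y_k^*}\le1$.
The term $f_i$ is $1/n$ times a scenario cost which is $1$-Lipschitz in each block on its path, and a call solves one scenario subproblem, as in progressive hedging \cite{rw}.
Equal budgets are optimal by convexity and symmetry, so
\[
\Phi^{\de}=\frac{Hn}{B},\qquad\Phi^{\ra}=\frac nB\sum_{t=1}^Hb^{-t/2}+\frac HT .
\]
Randomization thus saves a factor of order $H\sqrt b$ in subproblems, with the same order of rounds.

\subsection{The cost of frugality}

Let $m=0$, and let the profile sets be boxes with corners $r$ and $s$, where $P(s)=0$.
Put $a_i=\sum_kr_ks_{ik}$.
The best deterministic method needs $\Theta\big((\sum_i\sqrt{a_i})^2/\eps\big)$ calls.
A deterministic method which calls all terms equally often needs $\Theta(n\sum_ia_i/\eps)$ calls, however it orders and scales them.
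When two terms dominate, the ratio is of order $n$.

\section{Conclusion}

Formula \eqref{eq:Phi} gives the dimension-free complexity of problem \eqref{eq:problem} for every selection structure.
Its minimizer says how often to call each term, and the function $\Gamma$ gives an optimal diagonal scaling.

Our constants are far from sharp, and our algorithms do not have minimal lifting.
We do not know whether the additive doubly logarithmic terms are necessary.
The upper bounds use convex function values, so the corresponding question for general monotone and cocoercive operators remains open, as does the case of arbitrary linear compositions.

\appendix
\section{Appendix}

We prove the estimate for one stage of Algorithm \ref{alg:full}, and then construct the hard instances used in Section \ref{sec:lower}.

\subsection*{One stage of the algorithm}

\begin{lemma}\label{lem:stage}
Conditionally on $w^0$, stage $l$ has expected error at most $1028\cdot4^l\Phi/\theta_l+\theta_l\zeta_l$.
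If $w^0$ was computed from a point $y$, then $\zeta_l\le\min\{8(F(y)-F^*),\,4\norm{y-y^*}_{\bar L}^2\}$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_l$, $d_i=R_i\bar y-x_i$, and $A=\sum_if_i(x_i)+G(\bar y)-F^*$.
Put
\[
\eta=A+\ip{w^0}{d}+\tfrac12\norm d_{D'}^2=\sum_{i\in\cI}h_i(\bar y)+G(\bar y)-F^*.
\]
Theorem \ref{thm:det} or \ref{thm:ran}, with $v=y^*$, gives $\E\,\eta\le32\cdot4^l(8/\theta)\,2\Phi$.

The subgradient inequalities at $y^*$ and the lower bound in \eqref{eq:smooth} give
\begin{equation}\label{eq:lag}
0\le A+\ip{w^*}{d}-\tfrac12\norm{\Sigma w^*+\nabla G(\bar y)}_*^2 .
\end{equation}
The function minimized by $\hat y$ is continuous, convex and coercive.
After adding $A$, it majorizes $F-F^*$.
Its optimality condition gives $w\in W$ with $\norm{R_i\hat y-x_i}_{(i)}=\ip{w_i}{R_i\hat y-x_i}$ and $\Sigma w+\nabla G(\bar y)=-\bar L(\hat y-\bar y)$.
Hence
\[
F(\hat y)-F^*\le A+\ip wd-\tfrac12\norm{\Sigma w+\nabla G(\bar y)}_*^2 .
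\]
Add \eqref{eq:lag} and put $u=(w+w^*-2w^0)/4$, which lies in $W$.
We obtain
\[
F(\hat y)-F^*\le2\eta+4\ip ud-\norm d_{D'}^2-\tfrac14\norm{\Sigma(w-w^*)}_*^2 .
\]
Here $4\ip ud-\norm d_{D'}^2\le\frac\theta2\norm u_{D^{-1}}^2$.
Since $4u=(w-w^*)+2(w^*-w^0)$ and $\theta\le1$, we also have $\frac14\norm{\Sigma(w-w^*)}_*^2\ge\theta(2\norm{\Sigma u}_*^2-\zeta_l)$.
The triangle inequality gives $\norm{\Sigma u}_*^2\ge P(|u|)$.
Therefore
\[
F(\hat y)-F^*\le2\eta+2\theta\big[\tfrac14\norm u_{D^{-1}}^2-P(|u|)\big]+\theta\zeta_l\le2\eta+4\theta\Phi+\theta\zeta_l ,
\]
which proves the first claim.

Because $w^*$ competes in the choice of $w^0$, we have $\zeta_l\le4\norm{\nabla G(y)-\nabla G(y^*)}_*^2$.
The second claim follows from \eqref{eq:smooth}, and from \eqref{eq:lag} applied with $\bar y=y$ and $x_i=R_iy$.
\end{proof}

\subsection*{Random chains}

All hard instances below are sums of distances, or squared distances, to convex sets with a common point.
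Hence $F\ge0=F^*$.
We repeatedly use the following fact.
If $\tilde f\le f$ are convex and agree at $x$, then $\partial\tilde f(x)\subseteq\partial f(x)$.
So a proximal or gradient answer computed for $\tilde f$, with evaluation point $x$, is also the answer for $f$.

A \emph{chain} of length $\ell$ and radius $1$ is built from a uniformly random orthonormal system $e_1,\dots,e_\ell$ in a $d$-dimensional subspace of $\HH$.
Within that subspace, define the halfspaces
\[
H_1=\{\ip y{-e_1}\le-\ell^{-1/2}\},\qquad H_t=\{\ip y{e_{t-1}-e_t}\le\tfrac12\ell^{-3/2}\}\quad(2\le t\le\ell).
\]
The \emph{odd side} is the intersection of the unit ball with all odd $H_t$, and the \emph{even side} is defined likewise.
Both contain $\ell^{-1/2}\sum_te_t$.
For radius $\varrho$, scale both sides by $\varrho$.
Let $d_{\rm o}(y)$ and $d_{\rm e}(y)$ be the distances to the two sides from the projection of $y$ onto the subspace.

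The normals of the $H_t$ sum to $-e_\ell$.
So for radius $1$, the signed violations of all the $H_t$ sum to at least $\frac12\ell^{-1/2}$ whenever $\ip y{e_\ell}\le0$.
The normals of one parity have a sum of norm at most $\sqrt\ell$.
Hence, for any radius,
\begin{equation}\label{eq:chain}
\ip y{e_\ell}\le0\quad\Longrightarrow\quad d_{\rm o}(y)+d_{\rm e}(y)\ge\varrho/(2\ell).
\end{equation}
We say that the chain \emph{survives} if the relevant block of the output satisfies $\ip y{e_\ell}\le0$.

Place finitely many independent chains on the blocks, in mutually orthogonal subspaces.
A term \emph{holds} a side if it contains a multiple of the distance to it (for $f_i$) or of the squared distance (for $g_j$).
We require that each $f_i$ hold at most one side of each chain.
Give each chain a counter $a$, initially $0$.
While $a<\ell$, the counter increases by one after each round in which a called term holds the side involving $H_{a+1}$.

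\begin{lemma}\label{lem:survive}
A chain survives with probability at least $\frac12\Pr(\text{its final counter is below }\ell)-o(1)$ as $d\to\infty$.
\end{lemma}

\begin{proof}
Simulate the algorithm, answering each call with the sides \emph{truncated} to the halfspaces $H_t$ with $t\le a+1$.
The simulated history depends only on the algorithm's randomness and on the vectors $e_t$, $t\le a$, of each chain.

Consider one call and one side held by the called term.
Let $x'$ be the projection of the evaluation point onto the truncated side.
If this side involves $H_{a+1}$, its omitted halfspaces involve only vectors $e_t$ with $t\ge a+2$.
Otherwise they involve only vectors with $t\ge a+1$, and $x'$ is computed without $e_{a+1}$.
Indeed, a proximal term holds only one side, and the evaluation point of a gradient call is chosen in advance.

In both cases, condition on everything used to compute $x'$.
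Each omitted normal is then uniform on a sphere of radius $\sqrt2$ in dimension at least $d-\ell$.
Since $\norm{x'}\le\varrho$, Chebyshev's inequality shows that $x'$ violates a given omitted halfspace with probability at most $8\ell^3/(d-\ell)$.
There are at most $T(n+m)$ calls.
So with probability $1-o(1)$ no violation occurs, the truncated terms agree with the true ones at their evaluation points, and the simulated run is the true run.

If the simulated counter ends below $\ell$, the simulation never uses $e_\ell$.
Changing the sign of $e_\ell$ preserves both this run and the law of the chain, which gives the factor $\frac12$.
\end{proof}

\begin{lemma}\label{lem:chains}
In cases (a) and (b), some instance has error $\gtrsim V+U$.
\end{lemma}

\begin{proof}
In case (a), choose the kind of term which contributes at least $U/2$.
Put one chain of length $T+1$ and radius $r_k$ on each block with a positive contribution.
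Its counter stays below its length.

In case (b), put one chain of length $\lfloor2\bar N_i\rfloor+1$ and radius $r_{ik}$ on block $k$ for each $(i,k)\in\cE$.
Only term $i$ will hold its odd side, so its counter is at most $2\hat N_i$.
By \eqref{eq:load}, the pairs with $\hat N_i\le\bar N_i$ have expected total share at least $V(\cE)/2$.

In both cases the common points of the sides give a minimizer with $\norm{y_k^*}\le r_k$.

\emph{Smooth kind.}
Set $f_i=0$.
In case (a) give each $j\in\cJ_k$ the summand $\frac14L_{jk}(d_{\rm o}^2+d_{\rm e}^2)$.
In case (b) give this summand only to the term which owns the chain.
The terms have the required smoothness.
By \eqref{eq:chain}, a surviving chain contributes $\gtrsim r_k^2\bar L_k/T^2$ in case (a), and $\gtrsim v_{jk}$ in case (b).
For large $d$, Lemma \ref{lem:survive} gives $\E F(\hat y)\gtrsim V+U$.

\emph{Lipschitz kind.}
Add to $\cI_k$ a virtual member $0$ with slope $s_{0k}=\chi_k(s)$, and let $Z_k$ be the sum of the slopes of all members.
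Every member has slope at most $Z_k/2$.
We assign weighted distances to the members as follows.
\begin{itemize}
\item In case (a), split the members greedily into two groups, each of total slope at least $Z_k/4$.
Each group holds one side, with the slopes as weights.
\item In case (b), the owner $i$ holds the odd side of its chain with weight $s_{ik}/2$.
Every other member $i'$ holds the even side with weight $s_{ik}s_{i'k}/(2Z_k-2s_{ik})$.
Each side then has total weight $s_{ik}/2$.
\end{itemize}
The squared weights of a member $i'$ on block $k$ sum to at most $s_{i'k}^2$.
In case (b) this follows from $\frac14+\sum_is_{ik}^2/Z_k^2\le1$.
Since the chains are orthogonal, the real members define terms $f_i$ in the class.
Let $\tilde F$ be the sum of all weighted distances, including the virtual ones.
For large $d$, \eqref{eq:chain} and Lemma \ref{lem:survive} give $\E\tilde F(\hat y)\ge c_1(V+U)$ with a universal $c_1\in(0,1]$.

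In the actual instance, the smooth terms stand in for the virtual member.
Each $j\in\cJ_k$ receives $\frac12L_{jk}$ times the squared distance to every side held by member $0$.
If $\cJ_k$ is empty, then $s_{0k}=0$ and nothing is needed.
Apply $\frac12\bar L_kx^2\ge c_1\beta x-c_1^2\beta^2/(2\bar L_k)$ to each virtual weight $\beta$.
This yields $F\ge c_1\tilde F-\frac12c_1^2P(s)$, and so $\E F(\hat y)\ge\frac12c_1^2(V+U)$.

For either kind, some realization of the chains has at least the average error.
\end{proof}

\subsection*{The adaptive deterministic lower bound}

A \emph{staircase} in $\R^I$ is a sequence $X^0,\dots,X^M$ whose $t$th step changes at most one coordinate, denoted $i_t$.
The next lemma turns a staircase that is small in mean square into one that is small everywhere.

\begin{lemma}\label{lem:refine}
Let $\norm\cdot$ be a seminorm which vanishes at both ends of a staircase, and put $b_t=\max\{\norm{X^{t-1}},\norm{X^t}\}$.
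For every $\eps>0$ there is a staircase with the same ends, all of whose points have seminorm at most $\eps$, in which step $t$ is replaced by at most $\max\{1,16b_t^2/\eps^2\}$ steps in coordinate $i_t$.
\end{lemma}

\begin{proof}
Scale so that $\eps=1$, and suppose that all points have seminorm at most $2^{j+1}$.
Call a step \emph{high} if one of its endpoints has seminorm above $2^{j-1}$.
A maximal run of high steps joins two points $Q,Q'$ of seminorm at most $2^{j-1}$.
Replace each such run by four consecutive copies of itself, each scaled by $1/4$.
Every new point has the form
\[
\tfrac{3-a}4\,Q+\tfrac a4\,Q'+\tfrac14X,\qquad a\in\{0,1,2,3\},
\]
where $X$ is a point of the old run.
All points now have seminorm at most $2^j$.

Do this for decreasing $j$, down to $j=0$.
An original step is first altered at a level $j$ with $b_t>2^{j-1}$, if at all.
It therefore gives rise to at most $4^{j+1}<16b_t^2$ steps.
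\end{proof}

Let $\mu$ be a positive probability vector on $I$ with all $\mu_i\le1/4$.
Let $\bar N_i\ge1$, and put $\delta_i=\mu_i/\bar N_i$.
Take any sequence $i_1,\dots,i_M$ in $I$ with $\sum_t\delta_{i_t}\le1$, and orthonormal vectors $e_1,\dots,e_{M+1}$.
Set
\[
a_t=(\delta_{i_{t-1}}+\delta_{i_t})^{1/2},\qquad\text{with the conventions }\delta_{i_0}=0,\ \delta_{i_{M+1}}=1 .
\]
Let $C_i$ be the affine set of all $y\in\HH$ such that
\begin{equation}\label{eq:Ci}
\ip y{e_t}=a_tX_i^{t-1}\qquad(1\le t\le M+1)
\end{equation}
for some real sequence with $X_i^0=1$ and with $X_i^t=X_i^{t-1}$ whenever $i_t\ne i$.
Every $C_i$ contains $\sum_ta_te_t$, whose norm is at most $\sqrt3$.

\begin{lemma}\label{lem:far}
If $\ip y{e_{M+1}}=0$, then the indices with $\dist(y,C_i)\ge1/(200\bar N_i)$ have $\mu$-mass more than $1/4$.
\end{lemma}

\begin{proof}
Otherwise the remaining indices form a set $I'$ of mass at least $3/4$.
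Put $\omega_i=\mu_i\bar N_i^2$ on $I'$ and $\omega_i=0$ elsewhere, and use the seminorm $\norm X^2=\min_{x\in\R}\sum_i\omega_i(X_i-x)^2$.
The projections of $y$ onto the sets $C_i$ define, through \eqref{eq:Ci}, a staircase $X^0,\dots,X^M$ which starts at the all-ones vector.
Then
\begin{align*}
200^{-2}&\ge\sum_i\omega_i\dist(y,C_i)^2=\sum_{t=1}^{M+1}a_t^2\sum_i\omega_i\Big(X_i^{t-1}-\frac{\ip y{e_t}}{a_t}\Big)^2\\
&\ge\sum_{t=1}^M\delta_{i_t}b_t^2+\sum_i\omega_i(X_i^M)^2 .
\end{align*}
Append one step per coordinate, setting it to zero.
The new points have squared seminorm at most $\sum_i\omega_i(X_i^M)^2$, and $\sum_i\delta_i\le1$.
The extended staircase therefore ends at $0$ and satisfies $\sum_t\delta_{i_t}\le2$ and $\sum_t\delta_{i_t}b_t^2\le200^{-2}$.

Apply Lemma \ref{lem:refine} with $\eps=1/50$.
If the refined staircase has $N_i'$ steps in coordinate $i$, then $\sum_i\delta_iN_i'\le3$.
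Coordinate $i$ takes at most $N_i'+1$ values, including $0$ and $1$.
Say that $i$ is \emph{near} $x\in[0,1]$ if one of these values is within $1/(24\bar N_i)$ of $x$.
The set of such $x$ has measure at most $N_i'/(12\bar N_i)$.
By averaging, there is an $x$ whose near indices have mass at most $1/4$.

Join consecutive points of the refined staircase by segments.
Along this path the $\omega$-weighted mean moves continuously from $1$ to $0$, so it equals $x$ at some point $X$.
By convexity $\norm X\le1/50$.
At most one coordinate of $X$ is in the middle of a step.
Removing this coordinate and the near indices from $I'$ leaves mass at least $1/4$.
Hence
\[
\norm X^2=\sum_i\omega_i(X_i-x)^2\ge\frac1{4\cdot24^2}=\frac1{48^2},
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:adaptive}
In case (c), some instance has error $\gtrsim V$.
\end{lemma}

\begin{proof}
For each block $k$ occurring in $\cE$, let $I=\{i:(i,k)\in\cE\}$, $V_k=\sum_{i\in I}v_{ik}$, and $\mu_i=v_{ik}/V_k$.
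We build the sets $C_i$ for this block while the algorithm runs.
Term $i\in I$ receives the summand
\[
s_{ik}\dist\big(y_k,\tfrac12r_kC_i\big)\qquad\text{or}\qquad\tfrac12L_{ik}\dist\big(y_k,\tfrac12r_kC_i\big)^2,
\]
according to its kind.
There are no other summands.
Any such problem is an instance with $F^*=0$.

Order the calls within each round arbitrarily, and let $i_1,i_2,\dots$ be the calls to members of $I$.
At the $t$th of these calls, $a_t$ is known.
Choose $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to the $k$th block of every earlier evaluation point.
Answer the call with $C_{i_t}$ enlarged by keeping only the first $t$ equations in \eqref{eq:Ci}.
Do this simultaneously on all blocks of the called term.

If a call would raise $\sum_t\delta_{i_t}$ above $1$, first \emph{close} block $k$.
That is, end its sequence, choose $e_{M+1}$ by the same rule, and use its complete sets $C_i$ from then on.
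When the algorithm stops, complete each block which is still open, choosing $e_{M+1}$ orthogonal also to $\hat y_k$.

The evaluation point of call $t$ is orthogonal to all later vectors, and $X_{i_t}$ may drop to zero at step $t$ and stay there.
So this point has the same distance to the enlarged set as to the final one.
All answers are therefore correct for the final instance, and \eqref{eq:load} applies to the run.

A closed block has $\sum_i\mu_i\hat N_i/\bar N_i>1$.
By \eqref{eq:load}, the blocks that stayed open have total share at least $V(\cE)/2$.
On each of them, Lemma \ref{lem:far} gives a set of terms of $\mu$-mass more than $1/4$ with $\dist(\hat y_k,\frac12r_kC_i)\ge r_k/(400\bar N_i)$.
Each of these terms contributes $\gtrsim v_{ik}$.
Hence $F(\hat y)\gtrsim V(\cE)\ge V/16$.
\end{proof}

\end{document}
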